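# Concavity of Syndrome Entropy and Optimal Linear Recognition Systems for Symmetric Patterns and Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a symbol over $GF(r)$ symmetric if its nonzero values are equally likely and none is more likely than zero. We prove that for every matrix $A$ over every finite field, the entropy of $AV^n$, where $V^n$ has i.i.d. symmetric entries, is a concave function of the entropy of one entry. Equivalently, the mutual information of every linear code on the $r$-ary symmetric channel is concave in the channel capacity. Apart from elementary slope bounds, concavity is the only asymptotic restriction.

For i.i.d. symmetric patterns in i.i.d. symmetric additive noise, with memory rate at least the sensory rate, this determines the pattern rates that one pair of linear encoders can support at all pattern and noise levels simultaneously. It also gives the linear recognition capacity of a single such environment, with no condition on the rates if the patterns are binary or uniform. For every $r\ge3$ the capacity formula can fail for patterns that are not symmetric.

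## I. Introduction

A recognition system must identify an object from a short description of a noisy observation and short stored descriptions of the candidates. Westover and O'Sullivan [1] bounded the number of objects that such a system can distinguish. Lai and O'Sullivan [2] gave two linear designs. One keeps some coordinates and discards the rest. The other stores syndromes of a good linear code. Their results do not say whether other matrices do better. The obstacle is that the performance of a matrix depends on its syndrome entropy, which can rarely be computed.

Several related limits are known. For uniform binary sources, Girish, Cung and Telatar [3] showed that truncation is the best linear code for testing against independence; see also [4]. Under Hamming distortion, Ancheta [5] for fair bits and Wu [6] for biased bits showed that linear compression is no better than time sharing.

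In coding theory, the slope of a code's equivocation with respect to the noise entropy is the GEXIT function of Méasson, Montanari, Richardson and Urbanke [7]. The contribution of one coordinate to this slope increases when the *other* coordinates become noisier. On the erasure channel that is enough to make the slope monotone. On the binary symmetric channel, the coordinate's own noise acts in the opposite direction, by Mrs. Gerber's lemma [8].

In this paper we show that the effect of the other coordinates always dominates on the $r$-ary symmetric channel. This holds for every linear code, at every length, over every finite field, and even for group codes over finite abelian groups. Every linear encoder therefore has the same entropy curve as a limiting mixture of good codes applied to disjoint segments. For symmetric patterns and noise, with memory rate at least the sensory rate, it follows that combinations of the two designs of [2] are as good as any linear design. We do not settle the memory-limited case for nonuniform patterns with $r\ge3$, or the capacity with unrestricted encoders.

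## II. Problem Definitions

We use the model of [1], [2]. Logarithms are natural and rates are in nats.

An *environment* $\mathcal E=(Q_x,Q_z)$ consists of two distributions on $GF(r)$. There are $M_c=\lceil e^{nR_c}\rceil$ independent patterns of length $n$, with i.i.d. entries drawn from $Q_x$. An index $J$ is chosen uniformly. The system observes $Y^n=X^n(J)+Z^n$, where the noise is independent of everything else and i.i.d. with law $Q_z$. Single symbols are written $X$, $Z$ and $Y=X+Z$.

Put $a^*=1-1/r$. A symbol is *symmetric with parameter* $a\in[0,a^*]$ if it equals zero with probability $1-a$ and is otherwise uniform on the nonzero values. Equivalently, it is set to zero with probability $\rho=1-a/a^*$ and is otherwise uniform on all $r$ values. Its entropy

$$h(a)=-a\ln\frac{a}{r-1}-(1-a)\ln(1-a)$$

increases from $0$ to $\ln r$. A sum of independent symmetric symbols is symmetric, and their values of $\rho$ multiply. An environment is symmetric if $X$ and $Z$ are. This class includes uniform and sparse patterns in $r$-ary symmetric noise. Up to adding constants, it includes every binary environment.

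A *linear design* of rates $(R_m,R_s)$ is a sequence of matrix pairs $(A_n,B_n)$ with $n$ columns. They have at most $(nR_m+o(n))/\ln r$ and $(nR_s+o(n))/\ln r$ rows, respectively. The memory $\mathcal S$ consists of the vectors $s_j=A_nX^n(j)$, and the sensory data is $\sigma=B_nY^n$. The recognition algorithm estimates $J$ from $(\mathcal S,\sigma)$. It is unrestricted and may depend on $\mathcal E$.

The *performance* $C(\mathcal E)$ of a design is the supremum of the rates $R_c$ at which the error probability $P_e^n$ can be made to vanish. The *linear recognition capacity* $C_{\rm lin}(\mathcal E)$ is the supremum of $C(\mathcal E)$ over designs of the given rates.

We use one standard fact [9]. For any i.i.d. source $V$ over $GF(r)$, there are matrices $D_m$ with $(mH(V)+o(m))/\ln r$ rows such that $H(V^m\mid D_mV^m)=o(m)$. We call them *good codes for $V$*.

The following reduction is also standard [1], [10]. We include it because we need one design to serve all environments.

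*Lemma 1:* For a linear design, let $\underline I(\mathcal E)=\liminf_n \frac1n I(A_nX^n;B_nY^n)$. Then $C(\mathcal E)\le\underline I(\mathcal E)$. There is also a linear design of the same rates whose performance is at least $\underline I(\mathcal E)$ for every $\mathcal E$.

*Proof:* Since $J$ is independent of $\mathcal S$, Fano's inequality gives

$$(1-P_e^n)\ln M_c-\ln2\le I(J;\sigma\mid\mathcal S)\le I(J,\mathcal S;\sigma)=I(s_J;\sigma).$$

This proves the first claim.

For the second, put $m=\lfloor\sqrt n\rfloor$ and apply $(A_m,B_m)$ to $\lfloor n/m\rfloor$ disjoint blocks. Select the index that maximizes

$$\imath(s_j,\sigma)=\ln\frac{P(s_j,\sigma)}{P(s_j)P(\sigma)}.$$

For the true index this is a sum of $\lfloor n/m\rfloor$ i.i.d. terms. Each is $O(m)$, because every positive block probability is at least $e^{-O(m)}$. The variance is therefore $O(nm)=o(n^2)$. For a false index, $s_j$ is independent of $\sigma$, so $Ee^{\imath}\le1$. If $R_c<\gamma<\underline I(\mathcal E)$, the inequalities of Markov and Chebyshev give

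$$P_e^n\le P\big(\imath(s_J,\sigma)\le n\gamma\big)+M_ce^{-n\gamma}\to0.\qquad\blacksquare$$

## III. Entropy of Linearly Encoded Symmetric Sequences

This section contains the main inequality. Let $\mathbb G$ be a finite abelian group of order $r\ge2$, with symmetric symbols defined as above. Let $A$ be a homomorphism from $\mathbb G^n$ to an abelian group. A matrix over $GF(r)$ is a special case.

If $V_1,\dots,V_n$ are independent and symmetric with entropies $x_1,\dots,x_n$, write

$$F_A(x_1,\dots,x_n)=H(AV^n),\qquad F_A(x)=F_A(x,\dots,x).$$

This function is continuous on $[0,\ln r]^n$ and smooth in the interior. A *profile* is a nonincreasing function $w:(0,\ln r)\to[0,1]$.

*Theorem 1:* For every such $A$ there is a profile $w_A$ with

$$F_A(x)=n\int_0^x w_A(u)\,du,\qquad 0\le x\le\ln r. \tag{1}$$

In particular, $F_A(x)$ is concave.

*Proof:* For $\mathbf a\in(0,a^*)^n$, let $d_i(\mathbf a)$ be the derivative $\partial F_A/\partial x_i$ at the point $x_j=h(a_j)$. We prove that

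$$0\le d_i(\mathbf a)\le d_i(\theta\mathbf a)\le1,\qquad 0<\theta\le1. \tag{2}$$

The theorem follows on taking $w_A(h(a))=\frac1n\sum_i d_i(a,\dots,a)$, since $F_A(0)=0$.

*Step 1: a formula for the slope.* Fix $i$. Let $P_0$ and $P_1$ be the laws of $AV^n$ given $V_i=0$ and given $V_i\ne0$. Neither depends on $a_i$. For $0<p<1$, put $P_p=(1-p)P_0+pP_1$ and

$$k(\mathbf a,p)=p(1-p)\sum_s\frac{(P_1(s)-P_0(s))^2}{P_p(s)},$$

where the sum is over the image of $A$.

Let $\Phi(p)=H(P_p)$. Since $h''(p)=-1/(p(1-p))$, differentiation gives

$$\Phi'(p)=-\sum_s(P_1(s)-P_0(s))\ln P_p(s),\qquad \Phi''(p)=k(\mathbf a,p)\,h''(p).$$

At $p=a^*$ the symbol $V_i$ is uniform. Hence $P_{a^*}$ is invariant under translation by the image of any vector supported on coordinate $i$. The law $P_1$ is an average of such translates of $P_0$, so $\Phi'(a^*)=0$. Also $h'(a^*)=0$.

For $c\in[0,1]$, define $p_c(a)\in[a,a^*]$ by $h'(p_c(a))=c\,h'(a)$. Integrating $\Phi''$ from $a_i$ to $a^*$ and substituting $p=p_c(a_i)$ gives

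$$d_i(\mathbf a)=\frac{\Phi'(a_i)}{h'(a_i)}=\int_0^1k\big(\mathbf a,p_c(a_i)\big)\,dc. \tag{3}$$

Differentiating the definition of $p_c$ shows that

$$\frac{d\ln p_c(a)}{d\ln a}=c\,\frac{1-p_c(a)}{1-a}\in[0,1].$$

Therefore

$$\theta\,p_c(a)\le p_c(\theta a)\le p_c(a). \tag{4}$$

*Step 2: a variational formula.* Let $\phi$ range over real functions on the image of $A$ with $E_{P_1}\phi-E_{P_0}\phi=1$. By the Cauchy–Schwarz inequality and its equality case,

$$\inf_\phi\operatorname{Var}_{P_p}\phi=\Big(\sum_s\frac{(P_1(s)-P_0(s))^2}{P_p(s)}\Big)^{-1}.$$

If $v_0$ and $v_1$ are the variances of $\phi$ under $P_0$ and $P_1$, then $\operatorname{Var}_{P_p}\phi=(1-p)v_0+pv_1+p(1-p)$. Hence

$$\frac1{k(\mathbf a,p)}-1=\inf_\phi\Big(\frac{v_0}{p}+\frac{v_1}{1-p}\Big). \tag{5}$$

Both sides are infinite if $P_0=P_1$. In particular, $0\le k\le1$.

*Step 3: reducing the noise.* For $j\ne i$, write $V_j=V_j'+W_j$, where all the summands are independent and symmetric and $V'_j$ has parameter $\theta a_j$. Let $\rho$ and $\rho'$ belong to $V_j$ and $V_j'$. Then $1-\rho'=\theta(1-\rho)$, and $W_j$ is set to zero with probability $\beta=\rho/\rho'\le1$ and is otherwise uniform.

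Let $\psi:\mathbb G\to\mathbb R$ have mean zero and variance $v$ under the uniform law. Then $E[\psi(V_j)\mid V_j']=\beta\psi(V_j')$, and

$$\begin{aligned}
\operatorname{Var}E[\psi(V_j)\mid V_j']&=\beta^2(1-\rho')\big(v+\rho'\psi(0)^2\big)\\
&\le\theta(1-\rho)\big(v+\rho\,\psi(0)^2\big)=\theta\operatorname{Var}\psi(V_j).
\end{aligned}$$

Adding a constant to $\psi$ changes neither variance. Thus the squared maximal correlation of $V_j$ and $V_j'$ is at most $\theta$.

Witsenhausen [11] showed that, for independent pairs, the maximal correlation of the two vectors is the largest maximal correlation of a single pair. Consequently, every real function $\Psi$ of $(V_j)_{j\ne i}$ satisfies

$$\operatorname{Var}E\big[\Psi\mid (V'_j)_{j\ne i}\big]\le\theta\operatorname{Var}\Psi. \tag{6}$$

*Step 4: comparison.* Put $V_i'=V_i$ and $W_i=0$. Given a function $\phi$ admissible in (5), define $\tilde\phi(s)=E\,\phi(s+AW^n)$. Then

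$$\tilde\phi(AV'^{\,n})=E\big[\phi(AV^n)\mid V'^{\,n}\big].$$

Let $\tilde v_0$ and $\tilde v_1$ be the variances of this variable given $V_i=0$ and given $V_i\neq0$. Whenever $\theta p\le p'\le p$,

$$\frac1{k(\theta\mathbf a,p')}-1
\overset{(a)}{\le}\frac{\tilde v_0}{p'}+\frac{\tilde v_1}{1-p'}
\overset{(b)}{\le}\frac{\theta v_0}{p'}+\frac{v_1}{1-p'}
\overset{(c)}{\le}\frac{v_0}{p}+\frac{v_1}{1-p},$$

where

- (a) is (5) at $\theta\mathbf a$, which applies because averaging over $W^n$ preserves both conditional means;
- (b) uses (6) for $\tilde v_0$, since on the event $V_i=0$ the variable $\phi(AV^n)$ depends only on the other coordinates, and uses Jensen's inequality for $\tilde v_1$;
- (c) uses $\theta p\le p'\le p$.

Taking the infimum over $\phi$ gives $k(\theta\mathbf a,p')\ge k(\mathbf a,p)$. By (4), this applies with $p=p_c(a_i)$ and $p'=p_c(\theta a_i)$. Integrating over $c$ in (3) proves (2). $\blacksquare$

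The quantity $1-d_i$ is the GEXIT function of [7], and (5) is a form of the Cramér–Rao bound. The use of maximal correlation to control Fisher information under added noise comes from Dembo, Kagan and Shepp [12] and Courtade [13].

*Corollary 1:* Send a uniformly chosen word of a subgroup $\mathcal K\subseteq\mathbb G^n$ over the $r$-ary symmetric channel with error probability at most $a^*$. The mutual information between input and output is a concave function of the channel capacity.

*Proof:* Let $A$ be the quotient map by $\mathcal K$, and put $x=H(Z)$. The equivocation is $H(Z^n\mid AZ^n)=nx-F_A(x)$, and the capacity is $\ln r-x$. $\blacksquare$

Over a field, Theorem 1 is a complete description of the limiting entropy curves.

*Theorem 2:* For every profile $w$ there are matrices $B_n$ over $GF(r)$, with $n$ columns and $\big(n\int_0^{\ln r}w+o(n)\big)/\ln r$ rows, such that $\frac1nF_{B_n}(x)\to\int_0^xw$ uniformly in $x$.

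*Proof:* Let $D_m$ be good codes for the symmetric source of entropy $u>0$. Then $F_{D_m}(u)=mu-o(m)$. Concavity and monotonicity give $F_{D_m}(x)\ge m\min(x,u)-o(m)$. The input entropy and the number of rows give the matching upper bound. Thus $D_m$ realizes the profile $\mathbf 1_{(0,u)}$.

Applying such codes to disjoint segments and discarding the remaining coordinates realizes every finite sum $\sum_l\alpha_l\mathbf 1_{(0,u_l)}$ with $\alpha_l\ge0$ and $\sum_l\alpha_l\le1$. These sums are dense among profiles in $L^1$, so a diagonal sequence realizes $w$. $\blacksquare$

## IV. Linear Encoding for i.i.d. Patterns and i.i.d. Noise

We now determine what one linear design can achieve in all symmetric environments at once. For a profile $w$, define

$$C_w(\mathcal E)=\int_{H(Z)}^{H(Y)}w(u)\,du.$$

*Theorem 3:* Let $R_m\ge R_s$. For every linear design there is a profile $w$ with $\int_0^{\ln r}w\le R_s$ such that $C(\mathcal E)\le C_w(\mathcal E)$ in every symmetric environment. Conversely, for every such profile there is one linear design with $C(\mathcal E)\ge C_w(\mathcal E)$ in every symmetric environment.

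*Proof:* For any matrices $A$ and $B$,

$$I(AX^n;BY^n)\overset{(a)}{\le}I(X^n;BY^n)\overset{(b)}{=}H(BY^n)-H(BZ^n)\overset{(c)}{=}nC_{w_B}(\mathcal E), \tag{7}$$

where

- (a) is data processing, with equality if $A=B$;
- (b) follows from $BY^n=BX^n+BZ^n$ and independence;
- (c) is Theorem 1, since $Y$ and $Z$ are symmetric.

Also $n\int_0^{\ln r}w_B=F_B(\ln r)=\operatorname{rank}(B)\ln r$. By Helly's selection theorem, a subsequence of the profiles $w_{B_n}$ converges pointwise to a profile $w$. Bounded convergence and Lemma 1 give the first claim.

For the second, take $A_n=B_n$ from Theorem 2 and apply Lemma 1. $\blacksquare$

The two designs of [2] appear here as particular profiles. Truncation at rate $R$ has $w\equiv R/\ln r$, and a good code of syndrome rate $R$ has $w=\mathbf 1_{(0,R)}$. When the environment is known, it is best to truncate first and then apply a good code.

*Corollary 2:* In a symmetric environment with $H(X)>0$,

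$$C_{\rm lin}(\mathcal E)=I(X;Y)\,\min\Big\{1,\ \frac{R_s}{H(Y)},\ \frac{R_m}{H(X)}\Big\} \tag{8}$$

in each of the following cases:

1. $R_m/H(X)\ge R_s/H(Y)$, which holds whenever $R_m\ge R_s$;
2. the patterns are uniform;
3. $r=2$.

*Proof:* Let $\alpha$ be the minimum in (8). Keep $\lfloor\alpha n\rfloor$ coordinates, and encode them with good codes for $X$ in the memory and for $Y$ in the sensor. The two encodings have mutual information $\alpha nI(X;Y)-o(n)$, so Lemma 1 gives achievability. This part does not use symmetry.

For the converse, the bound $I(X;Y)$ is data processing. By (7), concavity and $F_B(0)=0$,

$$I(X^n;BY^n)\le\Big(1-\frac{H(Z)}{H(Y)}\Big)F_B(H(Y))=\frac{I(X;Y)}{H(Y)}\,H(BY^n). \tag{9}$$

This gives the bound involving $R_s$ and settles case 1.

In the other cases it suffices to prove

$$H(AX^n\mid Y^n)\ge F_A\big(H(X\mid Y)\big), \tag{10}$$

because concavity then gives $I(AX^n;Y^n)\le H(AX^n)\,I(X;Y)/H(X)$.

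For uniform patterns, $Y^n$ is independent of $Z^n$, and both sides of (10) equal $H(AZ^n)$.

For $r=2$, we first check that $F_A$ is convex in each $x_i$ separately. This is trivial if column $i$ is zero. Otherwise call that column $b$. The coset of $\{0,b\}$ containing $AV^n$ does not depend on $V_i$. Given that coset, the position within it is the sum of $V_i$ and an independent bit. Hence $F_A$, as a function of $x_i$, is a constant plus an average of functions $h(h^{-1}(x_i)*e)$, where $a*e=a(1-e)+e(1-a)$ and $e\le1/2$. Mrs. Gerber's lemma [8] states that these functions are convex.

Given $Y^n=y^n$, the bits $X_i$ are independent and, up to constants, symmetric with entropies $H(X\mid Y=y_i)$. The $Y_i$ are independent, so Jensen's inequality in each coordinate gives (10). $\blacksquare$

For uniform patterns, (8) is the truncation rate of [2], whose optimality in the binary case follows from [3]. For nonuniform patterns and $R_m=R_s\le H(Y)$, it is that rate multiplied by $\ln r/H(Y)$.

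As an example of Theorem 3, suppose that the encoders must be chosen before it is known which of two symmetric environments will occur. Let $R_m\ge R_s$ and

$$H(Z_1)<H(Y_1)\le H(Z_2)<H(Y_2).$$

We want to retain fractions $\eta_1\ge\eta_2$ of the two uncompressed recognition rates. This is possible exactly when

$$R_s\ge\eta_1H(Y_1)+\eta_2\big(H(Y_2)-H(Y_1)\big).$$

Indeed, a nonincreasing $w$ that meets the requirements averages at least $\eta_1$ on $(0,H(Y_1))$ and at least $\eta_2$ on $(H(Y_1),H(Y_2))$. The step function with these two values attains the bound.

Symmetry of the patterns cannot be dropped from (8) for any $r\ge3$. Fix $c\in GF(r)\setminus\{0,1\}$. Suppose $P(V=v)=\epsilon q_v+O(\epsilon^2)$ for $v\ne0$, with all $q_v>0$. Then

$$H(V)=\epsilon\sum_vq_v\ln\frac{e}{\epsilon q_v}+o(\epsilon).$$

For independent copies, $V_1+cV_2$ has the same form with coefficients $q_v+q_{v/c}$. With $h_2$ the binary entropy function, it follows that

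$$\frac{H(V_1+cV_2)}{H(V)}=2-\frac{\kappa+o(1)}{\ln(1/\epsilon)},\qquad
\kappa=\frac{\sum_v(q_v+q_{v/c})\,h_2\big(q_v/(q_v+q_{v/c})\big)}{\sum_vq_v}.$$

Let the noise take each nonzero value with probability $\epsilon$. Let $X=1$ with probability $\epsilon$, and $X=0$ otherwise. For $Z$ we have $\kappa=2\ln2$. For $Y$ we have $q_1=2$ and all other $q_v=1$, so $\kappa<2\ln2$. For small $\epsilon$, therefore,

$$1-\frac{H(Z_1+cZ_2)}{H(Y_1+cY_2)}>\frac{I(X;Y)}{H(Y)},$$

where subscripts now index coordinates. Combine coordinates in pairs in this way and apply the achievability part of Corollary 2 to the sums. The resulting linear design exceeds (8) at all sufficiently small positive rates $R_m=R_s$.

Corollary 2 also shows that linearity has a strict cost. Suppose it applies, $Q_x$ and $Q_z$ have full support, $I(X;Y)>0$ and $0<\alpha<1$. For any Markov chain $U-X-Y-V$ and any $\alpha'\in(0,1]$, the inner bound of [1] with time sharing achieves all rates satisfying

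$$R_m>\alpha'I(U;X),\qquad R_s>\alpha'I(V;Y),\qquad R_c<\alpha'I(U;V).$$

Obtain $U$ and $V$ by adding independent symmetric noise of parameter $\delta$ to $X$ and $Y$. Both $I(U;X)$ and $I(V;Y)$ fall by $\delta\ln(1/\delta)+O(\delta)$, while $I(U;V)$ falls by $O(\delta)$. Thus $\alpha'$ can exceed $\alpha$ by order $\delta\ln(1/\delta)$, and for small $\delta$ the pattern rate exceeds $C_{\rm lin}$. This comparison was made in [3] for uniform bits.

Inequality (9) applies as well to source coding with coded side information [14]. In a symmetric environment, suppose a helper encodes $Y^n$ linearly at rate $R_y$. The least rate at which $X^n$ can be described for lossless recovery is then

$$H(X)-I(X;Y)\min\{1,R_y/H(Y)\}.$$

The converse is (9) with Fano's inequality. For achievability, the helper describes one segment losslessly and $X^n$ is Slepian–Wolf coded.

## V. Linear Encoding for Nonstationary Independent Noise

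Inequality (2) allows a different parameter in each coordinate. It therefore limits linear sensors when the features of a pattern differ in sparsity and reliability.

*Theorem 4:* Let $X_1,\dots,X_n,Z_1,\dots,Z_n$ be independent symmetric symbols with arbitrary parameters, and let $Y_i=X_i+Z_i$. For every matrix $B$ and every $\lambda\in[0,1]$,

$$I(X^n;BY^n)\le\lambda H(BY^n)+\sum_{i=1}^n\big[I(X_i;Y_i)-\lambda H(Y_i)\big]^+. \tag{11}$$

*Proof:* Let $\mathbf x$ be an interior point, with $x_i=h(a_i)$. By (2),

$$F_B(\mathbf x)=\int_0^1\sum_id_i(\theta\mathbf a)\,\frac{d\,h(\theta a_i)}{d\theta}\,d\theta\ \ge\ \sum_id_i(\mathbf a)\,x_i=\mathbf x\cdot\nabla F_B(\mathbf x).$$

Applied at $\theta\mathbf x$, this says that $F_B(\theta\mathbf x)/\theta$ is nonincreasing in $\theta$. By continuity,

$$F_B(\theta\mathbf x)\ge\theta F_B(\mathbf x)\quad\text{for all }\mathbf x\in[0,\ln r]^n,\ \theta\in[0,1]. \tag{12}$$

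Put $y_i=H(Y_i)$ and $z_i=H(Z_i)$. Then

$$\begin{aligned}
H(BZ^n)=F_B(\mathbf z)&\overset{(a)}{\ge}F_B\big((1-\lambda)\mathbf y\big)-\sum_i\big[(1-\lambda)y_i-z_i\big]^+\\
&\overset{(b)}{\ge}(1-\lambda)H(BY^n)-\sum_i\big[I(X_i;Y_i)-\lambda y_i\big]^+,
\end{aligned}$$

where

- (a) holds because every partial derivative of $F_B$ lies in $[0,1]$;
- (b) uses (12) and $I(X_i;Y_i)=y_i-z_i$.

Substituting this into $I(X^n;BY^n)=H(BY^n)-H(BZ^n)$ proves (11). $\blacksquare$

To apply the theorem, discard the constant coordinates and order the others by decreasing $I(X_i;Y_i)/H(Y_i)$. Take $\lambda$ to be the $k$th ratio. Then every matrix with $H(BY^n)\le\sum_{i\le k}H(Y_i)$ satisfies

$$I(X^n;BY^n)\le\sum_{i\le k}I(X_i;Y_i).$$

Keeping the first $k$ coordinates attains equality. Thus, for independent symmetric features and at every length, no linear sensor with at most the same output entropy retains more information about the pattern than selecting these $k$ features.

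## References

[1] M. B. Westover and J. A. O'Sullivan, "Achievable rates for pattern recognition," *IEEE Trans. Inf. Theory*, vol. 54, 2008; arXiv:cs/0509022.

[2] P.-H. Lai and J. A. O'Sullivan, "Pattern recognition system design with linear encoding for discrete patterns," arXiv:0712.3587, 2007.

[3] A. Girish, R. D. H. Cung and E. Telatar, "On the suboptimality of linear codes for binary distributed hypothesis testing," arXiv:2601.10526, 2026.

[4] R. D. H. Cung, A. Girish and E. Telatar, "On the optimality of truncation among binary linear sketches," arXiv:2611.03979, 2026.

[5] T. C. Ancheta, Jr., "Bounds and techniques for linear source coding" (Ph.D. thesis abstract), *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[6] Y. Wu, "Entropy of Bernoulli measures conditioned on affine subspaces and a problem of Ancheta–Massey," arXiv:2608.22837, 2026.

[7] C. Méasson, A. Montanari, T. Richardson and R. Urbanke, "The generalized area theorem and some of its consequences," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

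[8] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[9] I. Csiszár, "Linear codes for sources and source networks: Error exponents, universal coding," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[10] G. Pichler, P. Piantanida and G. Matz, "Distributed information-theoretic clustering," arXiv:1602.04605, 2016.

[11] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[12] A. Dembo, A. Kagan and L. A. Shepp, "Remarks on the maximum correlation coefficient," *Bernoulli*, vol. 7, 2001.

[13] T. A. Courtade, "Monotonicity of entropy and Fisher information: A quick proof via maximal correlation," *Commun. Inf. Syst.*, vol. 16, 2016.

[14] R. Ahlswede and J. Körner, "Source coding with side information and a converse for degraded broadcast channels," *IEEE Trans. Inf. Theory*, vol. 21, 1975.
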